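# Geometric Wasserstein DRO with a Sample-Size-Free Error Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometric Wasserstein Distributionally Robust Optimization (GDRO) trains a model against the worst reweighting of the data in a transport ball defined on a graph. The known guarantee for its inner problem is an error rate $e^{-Ct}$ for a gradient flow. That guarantee does not let the user choose the radius, and $C$ deteriorates with the sample size $n$, with the graph's spectral gap, and as the entropy weight $\beta$ decreases. We replace the flow by averaged Hamilton–Jacobi sweeps and prove an exponential error rate at a prescribed radius, with $C=\log(1+\kappa^{-1/2})$. Here $\kappa$ depends only on $\beta$, the degree, the loss range $L$ and a bound $T$ on the inverse Lagrange multiplier. It involves neither $n$ nor the spectral gap, and $C\to\infty$ as $\beta\to0$. A discretized version runs in time linear in the size of the graph. We also prove a lower bound for local solvers. For bounded degree, fixed $T$ and small $\beta$, it shows that the form of $C$ and the scale $\kappa=\beta e^{\Theta(\sqrt L)}$ cannot be improved.

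## 1 Introduction

Distributionally robust optimization (DRO) minimizes the largest risk over an uncertainty set around the training distribution. Liu et al. [1] proposed GDRO, whose uncertainty set is a ball in a transport distance on a nearest-neighbor graph. Probability mass can then move only along the data manifold. The distance has no closed form, so the worst-case distribution must be approximated.

The main guarantee of [1] (their Theorem 3.2) concerns a gradient flow stopped at time $t$. It states that the flow misses at most a fraction $e^{-Ct}$ of the increase in risk available in the ball it has reached, for some $C>0$ depending on the losses, $\beta$ and $n$. The follow-up [2] gives $C$ the explicit form found in [3, Theorem 5]. That formula contains the spectral gap of the graph as a factor, together with a density bound that in [3] is exponentially small in $n/\beta$.

This guarantee has three weaknesses. The radius is an output of the algorithm. The constant degenerates on large graphs and for small $\beta$, which is the intended regime. Finally, the proof measures the distance to the *unconstrained* maximizer, so it is informative only once the geometry has stopped mattering.

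In this work, we address all three. Linear objectives can be maximized exactly over the ball by one sweep through two graph ODEs, and we average such sweeps (in section 3.2). A regularizing estimate for the Hamilton–Jacobi equation then gives an exponential error rate at a prescribed radius, free of $n$ and of the spectral gap. It also gives a linear-time implementation and an $O(1/K)$ rate for the outer loop (in section 3.3). We prove a matching lower bound for local solvers, and show that the flow itself admits no such guarantee (in section 3.4).

## 2 Preliminaries on Geometric Wasserstein DRO

**Notations.** The $n$ samples are the vertices of a graph with edge set $E$ and symmetric weights $w_{ij}\ge0$. We fix $D\ge\max_i\sum_j\sqrt{w_{ij}}$, so that $\sum_jw_{ij}\le D^2$. For unit weights, $D$ bounds the degree. The open probability simplex is $\mathscr P_o$, and $\mu=(1/n,\dots,1/n)$ is the training distribution. We write $\mathrm{osc}(y)=\max_i y_i-\min_i y_i$ and $\|y\|_\mu^2=\frac1n\sum_iy_i^2$. The vector of sample losses is $\ell=\ell(\theta)$.

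**Distance.** A *path* on $[0,\tau]$ is a piecewise $C^1$ curve $p(s)\in\mathscr P_o$ with $p(0)=\mu$, together with speeds $b_{ij}(s)\ge0$ such that
$$\dot p_i=\sum_j\sqrt{w_{ij}}\,(p_jb_{ji}-p_ib_{ij}).$$
Its *action* is $\frac12\int_0^\tau\sum_{i,j}p_ib_{ij}^2\,ds$. Let $\mathcal W(p)$ be the infimum of the action over paths on $[0,1]$ ending at $p$.

This is the upwind distance $\mathcal{GW}^2_{G_0}(\mu,p)$ of [1], with $b_{ij}=(v_{ji})_+$ and each edge counted once. Indeed, cancelling opposite fluxes only lowers the action, and corners can be smoothed by a time change. On $[0,\tau]$ the infimum is $\mathcal W(p)/\tau$. The action is jointly convex in $p$ and the fluxes $p_ib_{ij}$, so $\mathcal W$ is convex (compare [5]).

**Error rate.** Up to an additive constant, the objective of GDRO and its worst-case value are
$$\mathcal R(p)=\langle\ell,p\rangle-\beta\sum_ip_i\log(np_i),\qquad \mathcal R^*(\epsilon)=\sup_{\mathcal W(p)\le\epsilon}\mathcal R(p).$$
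As in [1], the error rate of a point with $\mathcal W(p)\le\epsilon$ is
$$\mathrm{Err}_\epsilon(p)=\frac{\mathcal R^*(\epsilon)-\mathcal R(p)}{\mathcal R^*(\epsilon)-\mathcal R(\mu)}.$$
When discussing it, we assume that $\ell$ differs across some edge. The denominator is then positive for $\epsilon>0$.

The function $\mathcal R^*$ is concave and nondecreasing. Its left derivative at $\epsilon$ is a Lagrange multiplier, which we denote by $1/\tau_\epsilon$. Thus
$$\mathcal R^*(\epsilon)-\mathcal R(p)\ge\frac{\epsilon-\mathcal W(p)}{\tau_\epsilon}\qquad\text{whenever }\mathcal W(p)\le\epsilon.\tag{1}$$
Concavity gives $\tau_\epsilon\le\epsilon/(\mathcal R^*(2\epsilon)-\mathcal R^*(\epsilon))$. So $\tau_\epsilon$ is finite whenever a larger ball has a larger worst-case value.

## 3 Proposed Method

We first define a sweep and then the algorithm. The guarantees follow, and the proofs are in the Appendix.

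### 3.1 Hamilton–Jacobi Sweeps

Given a potential $y\in\mathbb R^n$, solve
$$\dot u_i(r)=\frac12\sum_jw_{ij}\big(u_j(r)-u_i(r)\big)_+^2,\qquad u(0)=y.\tag{2}$$
Define jump rates and their generator by
$$c_{ij}(r)=w_{ij}\big(u_j(r)-u_i(r)\big)_+,\qquad(\mathcal L_rf)_i=\sum_jc_{ij}(r)(f_j-f_i).$$
For a horizon $\tau>0$, run these rates in reverse order:
$$\dot q(s)=\mathcal L_{\tau-s}^\top\,q(s),\qquad q(0)=\mu.\tag{3}$$
We write
$$q^\tau(y)=q(\tau),\qquad S_\tau(y)=\langle\mu,u(\tau)\rangle,\qquad \mathcal E(r)=r^2\langle\mu,\dot u(r)\rangle.$$

**Definition 3.1** (Sweep). *Fix $\epsilon\in(0,\infty]$ and $T>0$. Let $\tau$ be the first time in $(0,T]$ at which $\mathcal E(\tau)=\epsilon$, or $\tau=T$ if there is none. Set $\mathrm{Sweep}(y)=q^\tau(y)$.*

A sweep simulates two nearest-neighbor ODEs, each for time at most $T$. So $t$ sweeps are comparable to running the flow of [1] for time $2Tt$.

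### 3.2 Optimization

We use sweeps inside a primal-dual averaging scheme of the type studied in [10, 11].

---

**Algorithm 1** Worst-case weights by averaged sweeps

**Input:** losses $\ell$, entropy weight $\beta$, radius $\epsilon$, horizon cap $T$, step sizes $\eta_k\in(0,1]$.

**Initialization:** $p^0=\mu$ and $x^0=z^0=\ell$.

**for** $k=0,\dots,t-1$ **do**

1. $y^k=(1-\eta_k)x^k+\eta_kz^k$
2. $p^{k+1}=(1-\eta_k)p^k+\eta_k\,\mathrm{Sweep}(y^k)$
3. $z^{k+1}=\ell-\beta\log(np^{k+1})$
4. $x^{k+1}=(1-\eta_k)x^k+\eta_kz^{k+1}$

**end for**

---

The algorithm maximizes $\Phi=\mathcal R-h$, where $h(p)=\mathcal W(p)/T$ if $\mathcal W(p)\le\epsilon$ and $h(p)=\infty$ otherwise. Put $\Phi^*=\sup\Phi$. For $\epsilon=\infty$ this is a Lagrangian penalty problem, as in [4]. For $\epsilon<\infty$ and $T\ge\tau_\epsilon$, Equation 1 gives $\Phi^*=\mathcal R^*(\epsilon)-\epsilon/T$, which is the GDRO objective up to a constant.

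### 3.3 Theoretical Properties

We begin with a single sweep.

**Theorem 3.1** (Exactness and Density Bound). *For all $y$ and $\tau>0$, the point $q=q^\tau(y)$ satisfies*
$$S_\tau(y)=\langle q,y\rangle-\frac{\mathcal W(q)}\tau=\max_p\Big\{\langle p,y\rangle-\frac{\mathcal W(p)}\tau\Big\},\qquad\mathcal W(q)=\mathcal E(\tau).$$
*Moreover, $|\log(nq_i)|\le D\sqrt{8\tau\,\mathrm{osc}(y)}$ for every $i$.*

The variational identity is a standard verification argument from optimal control [6]. Together with $\mathcal W(q)=\mathcal E(\tau)$, it shows that for $\beta=0$ a sweep that reaches $\mathcal E(\tau)=\epsilon$ has error rate zero. The density bound is what removes $n$ from our main result.

**Theorem 3.2** (Sample-Size-Free Global Error Rate). *Let $\beta,T>0$ and $\mathrm{osc}(\ell)\le L$. Define*
$$a=D\sqrt{8TL}+32\beta TD^2,\qquad\kappa=4\beta TD^2e^{3a},\qquad C=\log\big(1+\kappa^{-1/2}\big),$$
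*and put $\bar\kappa=\max\{1,\kappa\}$. Every iterate of Algorithm 1 satisfies $\mathcal W(p^t)\le\epsilon$, and the following bounds hold.*

*(i) Prescribed radius. If $\epsilon<\infty$, $T\ge2\tau_\epsilon$ and $\eta_k=1/(1+\sqrt\kappa)$, then*
$$\mathrm{Err}_\epsilon(p^t)\le4\bar\kappa\,e^{-Ct}.$$

*(ii) Radius reached. With the same steps, for any $T$ and any $\epsilon\le\infty$,*
$$\mathrm{Err}_{\mathcal W(p^t)}(p^t)\le2\bar\kappa\,e^{-Ct}$$
*whenever the right side is less than 1.*

*(iii) Polynomial constants. If $\epsilon<\infty$, $T\ge2\tau_\epsilon$ and $\eta_k=2/(k+2)$, then for $t\ge1$,*
$$\mathrm{Err}_\epsilon(p^t)\le\frac{32\,(\beta TDa)^2}{\epsilon\,(t+2)}.$$

Part (ii) bounds the error measure used in [1, 2] and needs no condition on $T$. The graph need not be connected. For fixed $D,T,L$, each sweep multiplies the bound by $O(\sqrt\beta)$ as $\beta\to0$.

If $\tau_\epsilon$ is unknown, one can run $T=2^j$ for all $j\ge0$, giving run $j$ a share of the sweeps proportional to $(j+1)^{-2}$. All iterates are feasible, so it suffices to keep the one with the largest $\mathcal R$.

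The guarantee survives time discretization.

**Corollary 3.1** (Linear Running Time). *In the setting of Theorem 3.2(i), let $0<\delta\le1/2$. A point $p$ with $\mathcal W(p)\le\epsilon$ and $\mathrm{Err}_\epsilon(p)\le\delta$ can be computed with $O\big((n+|E|)\,\delta^{-1}\log(1/\delta)\big)$ arithmetic operations and logarithms. The implied constant depends only on $D,T,L,\beta,\epsilon$.*

Next we turn to the outer loop. Let $F(\theta)$ be the value $\Phi^*$ for the losses $\ell(\theta)$, where $\theta$ ranges over a Euclidean space.

**Theorem 3.3** (Convergence of the Outer Loop). *Suppose each $\ell_i$ is $L_1$-Lipschitz with $L_2$-Lipschitz gradient, and $\mathrm{osc}(\ell(\theta))\le L$ for all $\theta$. Let $L_F=L_2+8TD^2L_1^2$ and $\Delta_F\ge F(\theta^{(0)})-\inf F$. Update*
$$\theta^{(k+1)}=\theta^{(k)}-\frac1{L_F}\sum_ip_i^t\,\nabla\ell_i(\theta^{(k)}),$$
*where $p^t$ is the output of Algorithm 1 for $\ell(\theta^{(k)})$ with step $1/(1+\sqrt\kappa)$. Then $F$ is differentiable and*
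$$\frac1K\sum_{k<K}\|\nabla F(\theta^{(k)})\|_2^2\le2L_F\Big(\frac{\Delta_F}K+Le^{-Ct}\Big).$$

So $O(\log K)$ sweeps per update give the rate $O(1/K)$. Theorem 3.3 of [1] assumes that its objective is smooth and gives $O(1/\sqrt K)$ plus a bias term.

### 3.4 Optimality and Connections with the Gradient Flow

The factor $e^{3a}$ is exponential in $\sqrt L$. We show that this dependence is necessary for a class of methods that includes ours.

**Definition 3.2** (Local Solver). *Each vertex holds a state, initially its loss. In one step, each vertex first computes a value $y_i$ from its state, with $\|y-\ell\|_\infty\le1/10$. Equations 2–3 are then solved exactly for some horizon $\tau\le2$. Finally, each vertex computes a new state from its old state, the multiset of its neighbors' states, and its own trajectories $u_i,q_i$. After the last step, each vertex computes $p_i$ from its state. The rules and horizons may use arbitrary global information, but must be the same at all vertices.*

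On a graph with unit weights, an Euler step of the flow in [1] is such a step. So is an iteration of Algorithm 1 with $T=2$ when $\beta a\le1/10$, since its queries satisfy $\|y^k-\ell\|_\infty\le\beta a$ (Appendix A.2).

Let $\mathcal I_N$ be the class of instances with a connected graph, unit weights, degree at most 5, $\mathrm{osc}(\ell)\le15N^2$ and $\tau_\epsilon\le1$.

**Theorem 3.4** (Lower Bound for Local Solvers). *There are absolute constants $c_0,N_0>0$ with the following property. Let $N\ge N_0$ be an integer, $0<\beta\le c_0/N$, and $\kappa_-=\beta(4/3)^N$. There is $c=c(N,\beta)>0$ such that, for every $t\ge1$, some instance in $\mathcal I_N$ forces every feasible output $p$ of a $t$-step local solver to satisfy*
$$\mathrm{Err}_\epsilon(p)\ge c\,\big(1+\kappa_-^{-1/2}\big)^{-4t}.$$

For small enough $c_0$, Algorithm 1 with $T=2$ is a local solver on $\mathcal I_N$, and Theorem 3.2(i) applies with $\kappa\le\beta e^{O(N)}$. The best exponent $C_{\rm opt}$ that a local solver can attain uniformly in $n$ therefore satisfies
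$$\log\Big(1+\big(\beta e^{O(N)}\big)^{-1/2}\Big)\le C_{\rm opt}\le4\log\Big(1+\big(\beta(4/3)^N\big)^{-1/2}\Big).$$

**Remark** (The gradient flow has no such guarantee). Take the path $1-2-3$ with unit weights and $\ell=(1,0,2)$. At $\beta=0$ the flow of [1] is $\dot p=(1,-3,2)\,p_2$. It tends to $(4/9,0,5/9)$, and its gain in risk tends to $5/9$.

Along any path, $-\frac d{ds}\sqrt{p_2}\le\big(\frac12p_2(b_{21}^2+b_{23}^2)\big)^{1/2}$. Hence $\mathcal W(p)\ge(\sqrt{1/3}-\sqrt{p_2})_+^2$, and this bound tends to $1/3$ along the flow. Moving mass only from 2 to 3, with $\sqrt{p_2}$ affine in time, reaches $(1/3,1/30,19/30)$ at cost $2(\sqrt{1/3}-\sqrt{1/30})^2<0.32$. That point gains $3/5$, and $1-(5/9)/(3/5)>1/15$.

By continuous dependence on $\beta$, for each large $t$ the error rate of the flow exceeds $1/15$ for all small $\beta$. So no vanishing bound for the flow is uniform as $\beta\to0$, whereas Theorem 3.2(ii) is.

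## 4 Related Work

The closest results are the error rates of [1] and [2], which follow the entropy dissipation estimate of [3]. [2] also allows an interaction term, which we do not treat. Both follow [4] in certifying the radius that the algorithm happens to reach.

As for transport on graphs, [5] studies the upwind distance through its convex flux formulation. Hamilton–Jacobi duality for discrete transport appears in [7], upwind Hamilton–Jacobi schemes in [8], and the control of jump rates in [6]. [14] computes discrete geodesics by proximal splitting, and [15] proves local convergence of Newton methods, including for upwind weights. Our rate estimate (Equation 5) adapts the homogeneity argument of Bénilan and Crandall [9].

As for optimization, the averaging scheme and the form of its gap recursion are known. [10] uses this structure for conditional gradients, and [11] obtains accelerated certificates with three averages. [12] proves linear convergence of averaged Hamilton–Jacobi best responses for mean field games, and [13] gives mesh-independent rates. Those results concern nondegenerate diffusions with Lipschitz couplings. GDRO has no diffusion and has a logarithmic coupling. Our contribution to the upper bound is the set of estimates that control its condition number on every graph. The lower bound uses the idea of slow propagation along a chain, as in [16], in a construction specific to the upwind distance.

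## 5 Conclusion

The worst-case distribution of GDRO can be computed at a prescribed radius with an exponential error rate that involves neither the sample size nor the spectral gap. Weak entropy regularization makes this problem easier, although it can stall the gradient flow. For local solvers, the remaining difficulty comes from how much mass the transport can concentrate at one vertex.

## A Appendix

### A.1 Proof of Theorem 3.1

The right side of Equation 2 is $C^1$, nonnegative, and zero at every vertex where $u$ is largest. So $\min y\le u_i\le\max y$, and $u$ is a global $C^2$ solution. We use throughout that a linear system $\dot f_i=\sum_jc_{ij}(r)(f_j-f_i)$ with nonnegative rates preserves nonnegativity and does not increase $\|f\|_\infty$. For any $C^1$ function $f$, Equation 3 gives
$$\frac d{dr}\langle q(\tau-r),f(r)\rangle=\langle q(\tau-r),\dot f-\mathcal L_rf\rangle.\tag{4}$$
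Also $\mathcal L_ru=2\dot u$, and differentiating Equation 2 gives $\ddot u=\mathcal L_r\dot u$.

**Exactness.** Along any path, with $u$ evaluated at $\tau-s$,
$$\frac d{ds}\langle p(s),u(\tau-s)\rangle=\sum_{i,j}p_i\Big[\sqrt{w_{ij}}\,b_{ij}(u_j-u_i)-\tfrac12w_{ij}(u_j-u_i)_+^2\Big]\le\frac12\sum_{i,j}p_ib_{ij}^2.$$
Equality holds for $b_{ij}=\sqrt{w_{ij}}(u_j-u_i)_+$, which is the path of Equation 3. So $\langle p(\tau),y\rangle-S_\tau(y)$ is at most the action, with equality for that path. This proves the variational identity and shows that the path has action $\mathcal W(q)/\tau$.

Its action per unit time is $\langle q(s),\dot u(\tau-s)\rangle$. By Equation 4 with $f=\dot u$, this is constant and equals $\langle\mu,\dot u(\tau)\rangle$. Hence $\mathcal W(q)=\mathcal E(\tau)$.

**Density bound.** The function $f=\max y-u-r\dot u$ satisfies
$$\dot f=-2\dot u-r\mathcal L_r\dot u=\mathcal L_rf,\qquad f(0)\ge0.$$
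So $f\ge0$, and $\dot u_i\le\Omega/r$ for any $\Omega\ge\mathrm{osc}(y)$. Since $w_{ij}(u_j-u_i)_+^2\le2\dot u_i$, we obtain
$$c_{ij}(r)\le\sqrt{w_{ij}}\,\sqrt{2\Omega/r}.\tag{5}$$
All row sums and column sums of $(c_{ij})$ are therefore at most $\nu(r)=D\sqrt{2\Omega/r}$. It follows that
$$-\nu(\tau-s)\,q_i\le\dot q_i\le\nu(\tau-s)\max_jq_j.$$
By Grönwall's inequality,
$$|\log(nq_i(s))|\le\int_0^\tau\nu=D\sqrt{8\tau\Omega}\qquad\text{for all }s\in[0,\tau].\tag{6}$$
∎

### A.2 Proof of Theorem 3.2

Put $\Omega=L+4\beta a$. The definition of $a$ gives
$$8D^2T\Omega=8D^2TL+32\beta TD^2a\le a^2,$$
so $\int_0^T\nu\le a$. Let $\sigma(y)=\sup_p\{\langle p,y\rangle-h(p)\}$.

**Lemma A.1** (Smoothness). *Let $\omega(v)=2TD^2\|v\|_\infty^2$. For all $y,v$ and $0<\tau\le T$,*
$$0\le S_\tau(y+v)-S_\tau(y)-\langle q^\tau(y),v\rangle\le\omega(v).\tag{7}$$
*For $q=\mathrm{Sweep}(y)$,*
$$\sigma(y+v)\le\langle q,y+v\rangle-h(q)+\omega(v).\tag{8}$$
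*If $y$ and $y+v$ have oscillation at most $\Omega$, both statements also hold with $\omega(v)=2TD^2e^{2a}\|v\|_\mu^2$.*

*Proof.* Let $u'$ solve Equation 2 from $y+v$, with rates $c'_{ij}$, and put $f=u'-u$. The function $x\mapsto x_+^2/2$ is convex with 1-Lipschitz derivative, so
$$0\le(\dot f-\mathcal L_rf)_i\le\frac12\sum_jw_{ij}(f_j-f_i)^2.$$
By Equation 4, the middle term of Equation 7 lies between $0$ and
$$\frac12\int_0^\tau\sum_{i,j}q_i(\tau-r)\,w_{ij}\big(f_j(r)-f_i(r)\big)^2dr.\tag{9}$$
The mean value theorem gives $\dot f_i=\sum_j\bar c_{ij}(f_j-f_i)$ with $0\le\bar c_{ij}\le\max\{c_{ij},c'_{ij}\}$. Hence
$$\|u'(r)-u(r)\|_\infty\le\|v\|_\infty,\tag{10}$$
and Equation 9 is at most $2TD^2\|v\|_\infty^2$.

Under the oscillation hypothesis, the rates $\bar c_{ij}$ satisfy Equation 5. Then
$$\frac d{dr}\sum_if_i^2=2\sum_{i,j}\bar c_{ij}f_i(f_j-f_i)\le\sum_{i,j}\bar c_{ij}f_j^2\le\nu\sum_jf_j^2,$$
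so $\|f(r)\|_\mu^2\le e^a\|v\|_\mu^2$. We also have $q_i\le e^a/n$ by Equation 6, and $\sum_{i,j}w_{ij}(f_j-f_i)^2\le4D^2\sum_if_i^2$. So Equation 9 is at most $2TD^2e^{2a}\|v\|_\mu^2$.

Finally, let $\tau$ be the stopping time of the sweep. Either $\tau=T$ or $\mathcal W(q)=\epsilon$. In both cases, Theorem 3.1 gives, for every $p$ in the ball,
$$\langle p,y+v\rangle-\frac{\mathcal W(p)}T\le S_\tau(y+v)+\Big(\frac1\tau-\frac1T\Big)\mathcal W(q).$$
Inserting Equation 7 and $S_\tau(y)=\langle q,y\rangle-\mathcal W(q)/\tau$ yields Equation 8. ∎

Since $\langle q,y\rangle-h(q)\le\sigma(y)$, applying Equation 8 to $\pm v$ gives
$$\sigma(y+v)+\sigma(y-v)\le2\sigma(y)+2\omega(v).\tag{11}$$

**Step 1: an invariant region.** Let $\mathcal B=\{x:\|x-\ell\|_\infty\le\beta a\}$. By Theorem 3.1, a sweep at a point of $\mathcal B$ lands in the convex set
$$\mathcal Q=\{p:\ \mathcal W(p)\le\epsilon,\ \ e^{-a}\le np_i\le e^a\text{ for all }i\},$$
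which contains $\mu$. For $p\in\mathcal Q$, the point $z(p)=\ell-\beta\log(np)$ lies in $\mathcal B$. By induction, $p^k\in\mathcal Q$ and $x^k,y^k,z^k\in\mathcal B$ for all $k$.

**Step 2: the duality gap.** Define
$$g(x)=\frac\beta n\sum_i\big(e^{(\ell_i-x_i)/\beta}-1\big).$$
The function $x\mapsto\langle p,x\rangle+g(x)$ is minimized at $z(p)$, with value $\mathcal R(p)$. Hence $\Phi^*\le\sigma(x)+g(x)$ for all $x$, and
$$\Gamma_k:=\sigma(x^k)+g(x^k)-\Phi(p^k)\ge\Phi^*-\Phi(p^k).$$
On $\mathcal B$ the Hessian of $g$ is at least $e^{-a}/(n\beta)$ times the identity. Therefore
$$\langle p,x\rangle+g(x)\ge\mathcal R(p)+\frac{e^{-a}}{2\beta}\|x-z(p)\|_\mu^2\qquad(p\in\mathcal Q,\ x\in\mathcal B).\tag{12}$$

Drop the index $k$ and mark the next iterate by $+$. Put $q=\mathrm{Sweep}(y)$ and $d=z^+-z$, so that $x^+-y=\eta d$. Equation 8, convexity of $g$ and $h$, and Equation 12 give
$$\begin{aligned}
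\sigma(x^+)&\le(1-\eta)\sigma(x)+\eta\big[\langle q,z^+\rangle-h(q)\big]+\omega(\eta d),\\
g(x^+)&\le(1-\eta)g(x)+\eta g(z^+),\\
h(p^+)&\le(1-\eta)h(p)+\eta h(q),\\
\mathcal R(p^+)&=\langle p^+,z^+\rangle+g(z^+)\ge(1-\eta)\Big[\mathcal R(p)+\frac{e^{-a}}{2\beta}\|d\|_\mu^2\Big]+\eta\big[\langle q,z^+\rangle+g(z^+)\big].
\end{aligned}$$
Add the first three lines and subtract the last. For either choice of $\omega$,
$$\Gamma^+\le(1-\eta)\Gamma+\omega(\eta d)-(1-\eta)\frac{e^{-a}}{2\beta}\|d\|_\mu^2.\tag{13}$$
With the second choice, the last two terms sum to $\frac{e^{-a}}{2\beta}\big(\kappa\eta^2-(1-\eta)\big)\|d\|_\mu^2$. For $\eta=1/(1+\sqrt\kappa)$ we have $\kappa\eta^2=(1-\eta)^2\le1-\eta=e^{-C}$. Thus
$$\Gamma_t\le e^{-Ct}\,\Gamma_0.\tag{14}$$

**Step 3: the initial gap.** Put
$$G=\Phi^*-\mathcal R(\mu),\qquad\tilde\sigma(x)=\sigma(x)-\langle\mu,x\rangle\ge0,\qquad\tilde g(x)=g(x)+\langle\mu,x-\ell\rangle\ge0.$$
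Then $\Gamma_0=\tilde\sigma(\ell)\le L$. For $x\in\mathcal B$, the points $x$, $\ell$ and $2x-\ell$ have oscillation at most $\Omega$. Apply Equation 11 at $x$ with $v=\ell-x$, drop $\tilde\sigma(2x-\ell)\ge0$, and use Equation 12 with $p=\mu$:
$$\Gamma_0\le2\tilde\sigma(x)+4TD^2e^{2a}\|x-\ell\|_\mu^2\le2\tilde\sigma(x)+2\kappa\,\tilde g(x).$$
At $x=x^k$ we have $\tilde\sigma+\tilde g\le G+\Gamma_k$. Letting $k\to\infty$ gives $\Gamma_0\le2\bar\kappa G$, and so
$$\Phi^*-\Phi(p^t)\le\delta_tG,\qquad\delta_t=2\bar\kappa e^{-Ct}.\tag{15}$$

**Step 4: the three bounds.** For (i), recall that $\Phi^*=\mathcal R^*(\epsilon)-\epsilon/T$. Since $T\ge2\tau_\epsilon$, Equation 1 gives, for feasible $p$,
$$\Phi^*-\Phi(p)=\mathcal R^*(\epsilon)-\mathcal R(p)-\frac{\epsilon-\mathcal W(p)}T\ge\frac12\big(\mathcal R^*(\epsilon)-\mathcal R(p)\big).\tag{16}$$
Now (i) follows from Equation 15 and $G\le\mathcal R^*(\epsilon)-\mathcal R(\mu)$.

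For (ii), note that $G>0$. Indeed, a small transfer across an edge with unequal losses has a first-order gain and a second-order cost. Let $X=\mathcal R^*(\mathcal W(p^t))-\mathcal R(p^t)$ and $Y=\mathcal R(p^t)-\mathcal R(\mu)$. If $\mathcal W(p)\le\mathcal W(p^t)$, then $\mathcal R(p)-\mathcal R(p^t)\le\Phi(p)-\Phi(p^t)$. So $0\le X\le\delta_tG$. Also $Y\ge\Phi(p^t)-\mathcal R(\mu)\ge(1-\delta_t)G>0$. Hence $X/(X+Y)\le\delta_t$.

For (iii), use the first choice of $\omega$ and $\|d\|_\infty\le2\beta a$ in Equation 13. This gives
$$\Gamma_{k+1}\le(1-\eta_k)\Gamma_k+8TD^2\beta^2a^2\eta_k^2.$$
Since $\eta_0=1$, induction yields $\Gamma_t\le32TD^2\beta^2a^2/(t+2)$ for $t\ge1$. Equation 1 at $p=\mu$ gives
$$\mathcal R^*(\epsilon)-\mathcal R(\mu)\ge2\epsilon/T.\tag{17}$$
Combining these with Equation 16 proves (iii). ∎

### A.3 Proof of Corollary 3.1

Implied constants depend only on $D,T,L,\beta,\epsilon$. For $y\in\mathcal B$, solve Equations 2–3 by the forward Euler method with a sufficiently small step $\Delta$ dividing $T$. Stop Equation 2 at the first grid time $\tau$ where the computed $\mathcal E$ is at least $\epsilon$, or at $T$.

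In the variables $u$ and $nq$, both vector fields are bounded and Lipschitz in the sup norm, with constants $O(1)$, on the region $\mathrm{osc}(u)\le\Omega+1$, $\|nq\|_\infty\le e^a+1$. So the computed $u$, $nq$ and $\mathcal E$ have uniform error $O(\Delta)$. As $\mathcal E$ is $O(1)$-Lipschitz, $\mathcal E(\tau)\le\epsilon+O(\Delta)$. If $\tau<T$, then also $\mathcal E(\tau)\ge\epsilon-O(\Delta)$, and $1/\tau=O(1)$ because $\mathcal E(r)=O(r^2)$.

The linear interpolation of the forward iterates is a path with piecewise constant fluxes. Its densities $np_i$ are at least $e^{-a}/2$, so its action is within $O(\Delta)$ of the exact one. Its endpoint $\hat q$ therefore satisfies $\mathcal W(\hat q)\le\mathcal E(\tau)+O(\Delta)$.

Return $q=(1-c\Delta)\hat q+c\Delta\mu$ for a large constant $c$. By convexity of $\mathcal W$, and since $\epsilon,a>0$, we have $q\in\mathcal Q$. Moreover, $\|q-q^\tau(y)\|_1=O(\Delta)$ and $h(q)\le\mathcal E(\tau)/T+O(\Delta)$. For $y+v\in\mathcal B$, Theorem 3.1 and Equation 7 now give
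$$\sigma(y+v)\le S_\tau(y+v)+\Big(\frac1\tau-\frac1T\Big)\epsilon\le\langle q,y+v\rangle-h(q)+\omega(v)+O(\Delta).$$

Steps 1 and 2 of A.2 thus apply with an extra $O(\Delta)$ per iteration, and $\Gamma_0$ is unchanged. Summing the geometric series gives $\Gamma_t\le\delta_tG+O(\Delta)$. By Equations 16–17, the error rate is at most $4\bar\kappa e^{-Ct}+O(\Delta)$. Take $t=O(\log(1/\delta))$ and $\Delta=\Theta(\delta)$. Each Euler step costs $O(n+|E|)$. ∎

### A.4 Proof of Theorem 3.3

Write $\Psi(\ell)$ for $\Phi^*$ as a function of the losses. It is convex. The value of $g$ is unchanged when $\ell$ and $x$ are shifted together, so $\Psi(\ell\pm v)\le\sigma(x^k\pm v)+g(x^k)$. Equation 11 and $k\to\infty$ give
$$\Psi(\ell+v)+\Psi(\ell-v)\le2\Psi(\ell)+4TD^2\|v\|_\infty^2.$$
A convex function with this property is differentiable.

Suppose $\Phi(p)\ge\Psi(\ell)-\gamma$. Then $\Psi(\ell-v)\ge\Psi(\ell)-\gamma-\langle p,v\rangle$, and hence
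$$\langle\nabla\Psi(\ell),v\rangle\le\Psi(\ell+v)-\Psi(\ell)\le\langle p,v\rangle+\gamma+4TD^2\|v\|_\infty^2.$$
Optimizing over $v$ yields $\|\nabla\Psi(\ell)-p\|_1^2\le16TD^2\gamma$. Letting $\gamma\to0$ shows that $\nabla\Psi(\ell)$ is a probability vector, and that the upper bound holds with $p=\nabla\Psi(\ell)$ and $\gamma=0$. Consequently,
$$F(\theta')\le F(\theta)+\langle\nabla F(\theta),\theta'-\theta\rangle+\frac{L_F}2\|\theta'-\theta\|_2^2.$$

Let $\hat g=\sum_ip_i^t\nabla\ell_i$. One update decreases $F$ by at least $\big(\|\nabla F\|_2^2-\|\nabla F-\hat g\|_2^2\big)/(2L_F)$. By Equation 14 and $\Gamma_0\le L$, we may take $\gamma=Le^{-Ct}$, so
$$\|\nabla F-\hat g\|_2^2\le16TD^2L_1^2\gamma\le2L_FLe^{-Ct}.$$
Summing over the $K$ updates finishes the proof. ∎

### A.5 Proof of Theorem 3.4

We use trees to collect exponentially much mass at single vertices. That mass couples neighboring parts of a ring so strongly that perturbations decay slowly. Throughout, $\beta\le1$ and $\rho=nq$. The horizon is 1 until Step 5.

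**Step 1: the graph.** Place $4t+8$ *hubs* on a ring, indexed by $l$ modulo $4t+8$. Hubs are not adjacent to each other. Between consecutive hubs place a *cell*, consisting of:

- a *connector* $j$, adjacent to both hubs;
- a complete binary tree of depth $N$, whose root $i$ is adjacent to $j$;
- two *sinks*, adjacent only to $i$.

The maximum degree is 5.

Let $\alpha_0=\sqrt2$ and $\alpha_k=1+\sqrt{1+\alpha_{k-1}^2}$. Then $\alpha_k^2-\alpha_{k-1}^2=2\alpha_k$ and $k\le\alpha_k\le2k+2$. Substitution shows that the following function solves Equation 2:
$$\bar u=0\ \text{ at hubs and sinks},\qquad\bar u_j=-\frac1{r+1/7},\qquad\bar u=-\frac{\alpha_k^2}{2(r+1/7)}\ \text{ at depth }k.$$
Note that $\bar u_i=\bar u_j$. The potential $\bar y=\bar u(0)$ has oscillation at most $14(N+1)^2$.

Put $r=1-s$ and use the clock $\log\frac8{1+7r}$, which runs from $0$ to $\log8$. In this clock, a particle following Equation 3 moves from depth $k\ge1$ to its parent at rate $\alpha_k\ge k$. It moves from the root to each sink at rate 1.

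A sum of independent exponentials with rates $1,\dots,N$ has the law of the maximum of $N$ independent standard exponentials. So each of the $2^N$ deepest particles reaches the root by clock time $\log4$ with probability at least $(3/4)^N$. It then stays there until $\log8$ with probability at least $1/64$. With $m=(3/2)^N$, we get
$$\rho_i(1-r)\ge\frac m{64}\quad(0\le r\le1/7),\qquad\rho_{\rm sink}(1)\ge\frac{m\log2}{64}.\tag{18}$$
Connectors receive no mass. Hence $\rho_j\le1$, and the final density $\rho_{\rm hub}$ of a hub lies in $[1,2]$.

**Step 2: reduction to a chain.** Orient the edges from child to parent, from $i$ to $j$ and to the sinks, and from $j$ to the hubs. Consider the polynomial system
$$\dot u_v=\frac12\sum_{v\to v'}(u_{v'}-u_v)^2.\tag{19}$$
Its hub values are constant in time, so the cells decouple. Its solution on $[0,1]$ depends smoothly on data near $\bar y$.

Let $y^\zeta$ be $\bar y$ with every connector raised by a small $\zeta\ge0$. Starting from $y^\zeta$, the difference $\phi=u_j-u_i$ solves $\dot\phi=\phi\,(u_i+u_j-\phi/2)$. So for small $\zeta>0$, all oriented differences are positive on $[0,1]$. Equations 2 and 19 then agree on a sup-norm neighborhood of $y^\zeta$, whose size does not depend on $t$.

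By Equation 7, $\nabla S_1=q^1$. Define
$$\ell^\zeta=y^\zeta+\beta\log\big(nq^1(y^\zeta)\big),\qquad J(y)=nS_1(y)+\beta\sum_ve^{(\ell_v^\zeta-y_v)/\beta}.$$
Then
$$\partial_vJ(y)=0\iff y_v+\beta\log\big(nq_v^1(y)\big)=\ell^\zeta_v.\tag{20}$$
In particular, $\nabla J(y^\zeta)=0$.

Write $x_l$ for the potential at hub $l$ and $\xi_l$ for the potentials in the next cell. Split the terms of each hub equally between its two cells. For $\zeta>0$ and $y$ near $y^\zeta$, this gives
$$J=\sum_l\mathcal K(x_l,x_{l+1},\xi_l).$$
We define $\mathcal K$ through Equation 19. It is then smooth and symmetric in its first two arguments, and its Hessian at $y^\zeta$ is continuous in $\zeta$ down to $\zeta=0$.

For a direction $f$, let $f(r)$ solve $\dot f=\mathcal L_rf$ with $f(0)=f$. The second variation of $u_v$ solves the same linear equation, with zero initial data and source $\sum_{v\to v'}(f_{v'}-f_v)^2$. Equation 4 therefore gives
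$$\mathcal K''[f]=\int_0^1\sum_{v\to v'}\rho_v(1-r)\big(f_{v'}(r)-f_v(r)\big)^2dr+\frac1\beta\sum_{v}\rho_v(1)f_v^2+\frac{\rho_{\rm hub}}{2\beta}\big(f_l^2+f_{l+1}^2\big),\tag{21}$$
where $v$ ranges over the cell. This form is positive definite.

By the implicit function theorem, $\partial_\xi\mathcal K=0$ has a smooth local solution $\xi(x,x')$. Put $\bar{\mathcal K}(x,x')=\mathcal K(x,x',\xi(x,x'))$. This function is symmetric, and its Hessian form at the origin is the minimum of Equation 21 over the cell coordinates of $f$. Let
$$A=\bar{\mathcal K}''[(1,1)],\qquad B=\bar{\mathcal K}''[(1,-1)]>0.$$

**Step 3: the coupling is strong.** First take $\zeta=0$. The direction with hub values $(1,-1)$ and zero cell values is constant in $r$. Since $\rho_j\le1$,
$$B\le\rho_{\rm hub}/\beta+2\le4/\beta.$$

For hub values $(1,1)$, let $\bar f$ be the mean of $f$ over the two sinks, and let $\chi(r)=(1+7r)^{-2}$. The rate from $i$ to $j$ is zero, so
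$$f_j(r)=1+(f_j-1)\chi(r),\qquad f_i(r)=\bar f+(f_i-\bar f)\chi(r).$$
The functions $1$ and $\chi$ are linearly independent on $[0,1/7]$. Hence $\int_0^{1/7}(f_j(r)-f_i(r))^2dr$ is at least an absolute positive constant times $(1-\bar f)^2$.

In Equation 21, keep only the edge $i\to j$, the sinks and the hubs. Equation 18 and $(1-\bar f)^2+\bar f^2\ge1/2$ give
$$A\ge\rho_{\rm hub}/\beta+c_1m$$
for an absolute constant $c_1>0$. For $N$ large, continuity lets us fix $0<\zeta<1/40$, independent of $t$, such that $B\le5/\beta$ and $A-B\ge c_1m/2$.

When $\xi_l=\xi(x_l,x_{l+1})$ for all $l$, stationarity of $J$ at hub $l$ reads
$$\partial_2\bar{\mathcal K}(x_{l-1},x_l)+\partial_1\bar{\mathcal K}(x_l,x_{l+1})=0.\tag{22}$$
The zero sequence solves this recurrence. Its linearization there is
$$(A-B)(x_{l-1}+x_{l+1})+2(A+B)x_l=0.$$
The larger modulus of the two characteristic roots is
$$\lambda=\frac{(\sqrt A+\sqrt B)^2}{A-B}\le\Big(1+2\sqrt{\tfrac B{A-B}}\Big)^2\le\Big(1+\sqrt{\tfrac{40}{c_1\beta m}}\Big)^2<\big(1+\kappa_-^{-1/2}\big)^2.$$
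The last inequality holds once $(9/8)^N>40/c_1$. Fix $\Lambda$ strictly between $\lambda$ and $(1+\kappa_-^{-1/2})^2$.

**Step 4: the instance.** Since $A\ne B$, Equation 22 defines a smooth map $(x_{l-1},x_l)\mapsto(x_l,x_{l+1})$ near its fixed point $0$. Its derivative there has spectral radius $\lambda<\Lambda$. In a suitable norm, the map therefore multiplies the length of small vectors by at most $\Lambda$. By symmetry, the same holds in the backward direction.

Start from $(x_0,x_1)=(c_2\Lambda^{-t},0)$, where $c_2=c_2(N,\beta)>0$ is small. We obtain values $x_l=O(c_2)$ for $|l|\le t+1$, uniformly in $t$, that satisfy Equation 22 for $|l|\le t$. Set all other $x_l$ to zero and put $\xi_l=\xi(x_l,x_{l+1})$. This defines a potential $y$ near $y^\zeta$. The instance is
$$p^*=q^1(y),\qquad\ell=y+\beta\log(np^*),\qquad\epsilon=\mathcal W(p^*)>0.$$

By Equation 20, $\ell=\ell^\zeta$ except possibly at the hubs $\pm(t+1)$ and $\pm(t+2)$. Theorem 3.1 gives $|\log(np_v^*)|=O(N)$ with an absolute constant. So for small $c_0$ and $c_2$ we have $\|\ell-\bar y\|_\infty\le1/10$. In particular, $\mathrm{osc}(\ell)\le15N^2$ for large $N$.

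We can write $\mathcal R(p)=\langle y,p\rangle-\beta\,\mathrm{KL}(p\|p^*)$. Theorem 3.1 and Pinsker's inequality give
$$\mathcal R(p^*)-\mathcal R(p)\ge\epsilon-\mathcal W(p)+\frac\beta2\|p-p^*\|_1^2.\tag{23}$$
Hence $p^*$ is the worst case in the ball, and $\tau_\epsilon\le1$. The instance belongs to $\mathcal I_N$.

**Step 5: two hubs that cannot be told apart.** Every potential queried by a local solver is within $1/5$ of $\bar y$. By Equation 10, for $r\le2$ each hub exceeds its connectors by at least $7/15-2/5>0$. So hub values are constant in Equation 2, and hubs emit no mass in Equation 3.

Give hub $l$ the position $l$ and the next cell the position $l+\frac12$. Once the rules and horizon of a step are fixed, each new state depends only on old states at positions within distance 1. The losses within distance $t$ of hub $0$ agree, under the half-turn of the ring, with those within distance $t$ of hub $2t+4$. By induction, these two hubs have the same state after $t$ steps, so they output the same weight.

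Their optimal weights are $\rho_{\rm hub}e^{-x_0/\beta}/n$ and $\rho_{\rm hub}/n$, where $\rho_{\rm hub}\ge1$ is the hub density for $y^\zeta$. Since $n=O(2^Nt)$,
$$\|p-p^*\|_1\ge\frac{1-e^{-x_0/\beta}}n\ge\frac{c_3\Lambda^{-t}}t$$
for some $c_3=c_3(N,\beta)>0$. Also $\mathcal R(p^*)-\mathcal R(\mu)\le15N^2$. For feasible $p$, Equation 23 now gives
$$\mathrm{Err}_\epsilon(p)\ge\frac{\beta c_3^2}{30N^2}\,t^{-2}\Lambda^{-2t}.$$
The strict inequality $\Lambda<(1+\kappa_-^{-1/2})^2$ absorbs the factor $t^{-2}$. ∎

### A.6 Limitations

At a prescribed radius, the rate depends on the instance through $\tau_\epsilon$, which is large when the constraint is nearly inactive. The optimality statement concerns local solvers and small $\beta$, and it leaves the constants in the exponents open. We do not know whether $\kappa$ must be exponential in $\beta TD^2$ when $\beta$ is large. The results are theoretical, and we report no experiments.
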